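# Below $n^2$ per Update: Exact Dynamic Optimal Transport between Equal-Size Random Samples with Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic optimal transport asks for an exactly optimal plan after every change to the data. Recent data structures perform one NETWORK SIMPLEX iteration in $O(n)$ time, but they do not bound the number of iterations. We bound the whole update. For two sets of $n$ uniformly weighted points with arbitrary real costs, we maintain an optimal plan in $\tilde O(n^{5/3})$ expected amortized time per update in two random models. The first is a sliding window over a random-order or i.i.d. stream. The second is an i.i.d. sample in which randomly chosen points make reversible random moves. Nothing is assumed about the dimension, the cost function or the two distributions. The algorithm uses past dual solutions to certify most of the cost matrix without reading it. We also show that a simplex method can need $\Omega(n)$ iterations per update on i.i.d. streams, and that adversarial arrival order requires $n^{2-o(1)}$ time under the OMv conjecture.

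## 1 Introduction

Optimal Transport (OT) is a standard way to compare two data sets (Peyré & Cuturi, 2019). Most often the data sets are samples: there are $n$ sources $\mathcal A$ and $n$ sinks $\mathcal B$, each of weight $1/n$, with a cost $c(a,b)$ for each pair. By Birkhoff's theorem, the **transportation cost** is

$$P(\mathcal A,\mathcal B)=\frac1n\min_M\sum_{(a,b)\in M}c(a,b),\tag{1}$$

where $M$ ranges over perfect matchings. When samples expire, arrive or move, one would like to repair the solution quickly.

Xu & Ding (2024) approach this through the NETWORK SIMPLEX method. They index the reduced cost matrix by an Euler tour and obtain expected $O(n)$ time per iteration. Anonymous (2026), our starting point, makes this a worst-case bound with the Bi-resolution Matrix Decomposition Tree. Both works find experimentally that an update needs few iterations, but neither bounds their number.

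The quantity that ultimately matters is the total time of an update. For problem (1), a shortest path computation restores optimality in $O(n^2)$ time (Mills-Tettey et al., 2007). To our knowledge, no polynomial improvement was known for arbitrary costs, even on i.i.d. samples. Faster methods rely on geometry. For example, Goranci et al. (2025) achieve sublinear update time for approximate Euclidean matching in fixed dimension.

### 1.1 Our Contributions

We study problem (1) under two **update models**. The costs of a point are revealed when it arrives or moves.

1. **Sliding window.** An adversary fixes a real $N\times N$ cost matrix with $N\ge2n$. Its rows and columns are put in independent uniformly random orders. After $t$ updates, the instance consists of rows and columns $t+1,\dots,t+n$. Conditioning on the unordered samples shows that this includes two independent i.i.d. streams.
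2. **Position modification.** The sources and sinks start as independent samples from distributions $\mu$ and $\nu$, and $c$ is any measurable real function. Each update chooses a point uniformly at random and moves it by a fixed Markov kernel that is reversible for $\mu$ or $\nu$, respectively. Resampling and Metropolis steps are examples.

Our main result, Theorem 3.5, gives **$\tilde O(n^{5/3})$ expected amortized time per update** in both models, after $O(n^3)$ preprocessing. The algorithm does not know the distributions or kernels. Its output is exact on every input, and only its running time depends on the randomness.

**Why is a subquadratic update difficult?** One replacement can change almost all matched pairs and dual variables. All $n^2$ dual constraints must then hold for a new dual solution, and there is no time to read them. Section 4 makes two obstacles precise. Linear time per simplex iteration is insufficient even for uniform points on a line. Without random order, the Online Matrix-Vector (OMv) conjecture excludes any polynomial improvement.

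We retain a small random collection of past dual solutions, called *references*. A constraint can only be violated if the difference of its two dual variables exceeds the same difference in every reference. We call such a pair a *record*. The proof has three parts.

- A shortest path computation can be charged to the records, up to a factor of the maximum degree of the optimal tree and a term for the ages of the references (Lemma 3.2).
- For any costs, the optimal tree of a random sample has maximum degree $O(\log^2n)$ with high probability (Lemma 3.3).
- For $R=\Theta(n^{1/3})$, references of expected total age $\tilde O(R^2)$ leave only an $\tilde O(1/R)$ fraction of records on average (Lemma 3.4).

The resulting cost is $\tilde O(n^2/R+nR^2)=\tilde O(n^{5/3})$.

## 2 Preliminaries

Related work and the origins of our tools are discussed in Appendix A. Throughout, $n$ is sufficiently large and $\tilde O$ hides powers of $\log n$. Additions, subtractions and comparisons of costs take unit time.

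### 2.1 Notations and Properties of OT

To break ties, we give each new edge an independent uniform number $\xi\in\{1,\dots,n^6\}$ and replace its cost by $(c,\xi)$. These pairs are added coordinatewise and compared lexicographically. A solution optimal for them is optimal for the original costs. From now on, $c$ denotes the pair.

A *potential* $\varphi$ assigns a value to each point. It is *feasible* if every **reduced cost** $c(a,b)+\varphi(a)-\varphi(b)$ is nonnegative. Edges of reduced cost zero are *tight*. We use complementary slackness in the following form, valid for any supplies and demands: if $\varphi$ is feasible and some plan uses only tight edges, then the optimal plans are exactly those that use only tight edges.

**Definition 2.1 (State and canonical potential).** A *state* consists of sources $A$ and sinks $B$ with $|A|=|B|+1$. A matching *omits* $a$ if it matches $A-a$ perfectly to $B$. The *canonical potential* is

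$$\pi(a)=\text{minimum cost of a matching omitting }a,\qquad \pi(b)=\min_{a\in A}\big(\pi(a)+c(a,b)\big).$$

The *residual network* of a matching $M$ has an arc $a\to b$ of length $c(a,b)$ for every pair. It also has an arc $b\to a$ of length $-c(a,b)$ for every $(a,b)\in M$. The following standard facts are proved in Appendix B.

**Proposition 2.2.** *Let $M$ be an optimal matching omitting $u$.*

1. *The distance from $u$ to any point $v$ in the residual network is $\pi(v)-\pi(u)$.*
2. *A shortest path tree $T$ consists of tight edges, and every sink has degree two in it. For each source $a$, it contains an optimal matching omitting $a$, which can be found in $O(n)$ time.*
3. *For a new sink $y$, the optimal perfect matchings of $(A,B+y)$ are obtained by matching $y$ to a minimizer $a$ of $\pi(a)+c(a,y)$ and adding an optimal matching omitting $a$.*

A state is **regular** if its tight edges form a tree, which must then be $T$.

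We hold out one sink and maintain $\pi$ and $T$ for the state formed by the other $2n-1$ points. Part 3 then gives optimal primal and dual solutions of (1) in $O(n)$ time. A **step** replaces one point of the state by a new point.

- In the sliding window model, we hold out the newest sink. An update is a sink step followed by a source step.
- In the position model, we hold out a fixed sink. An update is at most one step, and a moved point counts as new.

### 2.2 Shortest Path Method

At the start of a step, we construct in $O(n)$ time a source $u$, a matching $M$ omitting $u$, and a feasible potential $\varphi$ for which $M$ is tight. On surviving points, $\varphi$ is the previous canonical potential.

**Case 1: a source $u'$ is replaced by $u$.** Take the matching in the previous tree that omits $u'$. Set $\varphi(u)=\max_b(\varphi(b)-c(u,b))$.

**Case 2: a sink $y$ is replaced by $y'$.** Set $\varphi(y')=\min_a(\varphi(a)+c(a,y'))$ and add $y'$ by Proposition 2.2(3). Then delete $y$, and let $u$ be its former partner.

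In both cases $M$ is optimal, so its cost is the new value $\pi(u)$. Shift $\varphi$ so that $\varphi(u)=\pi(u)$.

Dijkstra's algorithm on reduced costs now computes the new $\pi$ and $T$. Initially only $u$ is *settled*. For a settled source $x$ and an unsettled sink $y$, define

$$\operatorname{key}(x,y)=\pi(x)+c(x,y)-\varphi(y).$$

The minimum key equals the minimum of $\pi(y)-\varphi(y)$ over unsettled sinks, and any pair attaining it is tight. The algorithm takes such a pair $(x,y)$ and settles both $y$ and its partner $M(y)$.

We call $x$ the *parent* of $M(y)$. This defines the **source tree**, which is rooted at $u$ and grows by adding leaves. Evaluating all keys takes $O(n^2)$ time. Our aim is to avoid most of these evaluations.

## 3 Reference Potential Technique

Section 3.1 explains which past solutions are retained. Section 3.2 uses them inside Dijkstra's algorithm, and Section 3.3 bounds the running time.

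### 3.1 The Overall Framework

Let $R=2^J$ be the largest power of two with $R^3\le n/2$. Put $H=R^2$ and $L_j=2^jR$ for $0\le j\le J$. Number the steps from $0$, the initial state, and write $\pi_s,T_s$ for the result of step $s$.

A *level-$j$ block* is an interval of steps $[qL_j,(q+1)L_j)$. The level-$J$ blocks have length $H$ and are called **epochs**. The first step of each epoch has level $J$ and is solved by the method of Section 2.2, except that step $0$ is solved from scratch. Every other step $s$ draws an independent level $\lambda_s\in\{0,\dots,J\}$ with

$$\Pr[\lambda_s\ge j]=4^{-j}.$$

A step remains a **reference** until its block ends:

$$\mathrm{Ref}_s=\{i<s:\ i\text{ and }s\text{ lie in the same level-}\lambda_i\text{ block}\}.$$

When a point arrives, we extend each reference potential to it so that all its edges have strictly positive reduced cost. This takes $O(n)$ time per reference. All references therefore stay feasible on the current points.

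Fix a step $s$ and put $\delta_i=\pi_s-\pi_i$ for $i\in\mathrm{Ref}_s$. Feasibility of $\pi_i$ gives

$$\operatorname{key}(x,y)\ \ge\ \delta_i(x)+\big(\pi_i(y)-\varphi(y)\big),\tag{2}$$

with equality exactly when $(x,y)$ is tight for $\pi_i$. The right side is a term in $x$ plus a term in $y$, so it can be minimized over many pairs at once.

A **$j$-witness** of $(x,y)$ is a reference of level at least $j$ that maximizes $\pi_i(y)-\pi_i(x)$ among such references. The pair is a **$j$-record** if $\pi_s(y)-\pi_s(x)$ is strictly larger than this maximum. Equivalently,

$$\delta_i(x)<\delta_i(y)\quad\text{for all }i\in\mathrm{Ref}_s\text{ with }\lambda_i\ge j.\tag{3}$$

It suffices to test (3) for a $j$-witness. Every $0$-record is a $j$-record.

To find witnesses, we keep cells numbered $0,\dots,J$ for each current pair.

- When a pair is created, cell $j$ receives the earliest maximizer among references of level exactly $j$, if there is one.
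- At the end of step $s$, we write $s$ into cell $\lambda_s$ of every $\lambda_s$-record. At the first step of an epoch, every pair counts as a record.

**Lemma 3.1.** *During any step other than the first of an epoch, one of the cells $j,\dots,J$ of each pair contains a $j$-witness.*

The proof is in Appendix C. A witness is thus found in $O(\log n)$ time by scanning the cells and ignoring expired entries.

### 3.2 The Construction on the Euler Tour

We store the Euler tour of the growing source tree. Each source $v$ owns three tokens: an opening bracket, a point token and a closing bracket. The tokens of its descendants lie between its brackets. A new leaf inserts its three tokens just before its parent's closing bracket.

Each unsettled sink $y$ has its own set of *cut* tokens, initially the two brackets of the root. A **gap** of $y$ is the open interval between two consecutive cut tokens. Empty gaps are kept, since they may receive tokens later.

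The **anchor** of a gap is the lowest common ancestor of the owners of its two ends. Equivalently, it is the deepest source whose closed bracket interval contains both ends. A gap with anchor $r$ stores a $0$-witness $i$ of $(r,y)$. It *covers* every source $x$ whose point token it contains, and supplies the lower bound (2) for $(x,y)$ using this $i$.

When that bound is too weak, we apply the following operation to the gap $G$ covering $x$.

- REFINE$(x,y)$: Let $r=w_0,w_1,\dots,w_d=x$ be the tree path from the anchor to $x$. Cut the point token of $x$. Cut every bracket of $w_1,w_2,w_4,w_8,\dots$ that lies in $G$. Compute the anchors and witnesses of the resulting $O(\log n)$ gaps.

To *relax* a pair means to compute its true key and place it in a priority queue. Whenever a source is settled, we insert its tokens and relax its edges to unsettled sinks in all trees $T_i$, $i\in\mathrm{Ref}_s$.

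**Algorithm 1: a step $s$ that is not the first of its epoch**

1. Compute $u,M,\varphi$. Extend the references to the new point and fill the cells of its pairs.
2. Settle $u$ and give every sink its initial gap.
3. While there is an unsettled sink, consider only pairs whose sink is unsettled. Let $m_1$ be the least key of a relaxed pair, and $m_2$ the least bound supplied by a gap. An empty minimum is $+\infty$.
   - If $m_2<m_1$, relax a pair attaining $m_2$ and apply REFINE to it.
   - Otherwise, use a pair attaining $m_1$ as Dijkstra's next choice, and discard the gaps of its sink.
4. List the $\lambda_s$-records. For each sink $y$, start again with one gap on the finished tour, now using $\lambda_s$-witnesses. While a gap with witness $i$ covers a source $x$ with $\delta_i(x)<\delta_i(y)$, apply REFINE$(x,y)$ and test whether $(x,y)$ is a $\lambda_s$-record.
5. Write $s$ into cell $\lambda_s$ of all records found.

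The algorithm is correct on every input. In line 3, every pair of a settled source and an unsettled sink is relaxed or covered. Hence $m_1\le m_2$ implies that $m_1$ is the true minimum key. In line 4, a record satisfies the loop condition for every possible witness, so it is eventually found.

Each refinement cuts a new point token for its sink. There are therefore at most $2n^2$ refinements. Appendix C implements the step in time

$$\tilde O\big(n|\mathrm{Ref}_s|+\text{number of refinements}\big).\tag{4}$$

### 3.3 Complexity Analysis

Let $K_s$ be the number of $\lambda_s$-records at step $s$. The first estimate is deterministic.

**Lemma 3.2.** *Suppose that all references of step $s$ are regular states and that $T_s$ has maximum degree at most $D$. Then Algorithm 1 takes time*

$$\tilde O\Big(DK_s+n\sum_{i\in\mathrm{Ref}_s}(s-i)\Big).$$

The proof is in Appendix D. Its main observation is that, although the matching may have changed completely since step $i$, the function $\delta_i$ falls through any given value on at most $s-i+1$ edges of the source tree. Each refinement is charged to such an edge or to a record.

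**Lemma 3.3.** *In either update model, each state is regular and has maximum tree degree $O(\log^2n)$ with probability $1-O(n^{-3})$.*

**Lemma 3.4.** *In either update model, the sum of $\mathbb E K_s$ over an epoch is $H\cdot\tilde O(n^2/R+nH)$.*

These lemmas are proved in Appendices E and F. The second rests on a general inequality for sequences that are nearly reversible in time. Comparing with all of the last $H$ states gives record probability $O(H^{-1/2})$. We show that our much sparser set of references achieves this bound on average, up to logarithms.

**Theorem 3.5.** *Consider OT between $n$ sources and $n$ sinks of weight $1/n$, with arbitrary real costs. After $O(n^3)$ preprocessing, the algorithm outputs exactly optimal primal and dual solutions after every update. It uses $\tilde O(n^2)$ space and $\tilde O(n^2)$ worst-case time per update. In either model of Section 1.1, for $t\ge n^{2/3}$, the first $t$ updates take expected total time $\tilde O(t\,n^{5/3})$.*

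The lemmas are combined in Appendix G.

## 4 Lower Bounds

Two simple propositions, proved in Appendix H, put Theorem 3.5 in context. The first shows that a bound of $O(n)$ per simplex iteration cannot give a subquadratic bound per update, even on random data.

**Proposition 4.1.** *Consider sliding windows of independent uniform points in $[0,1]$, with $c(a,b)=(a-b)^2$. Any online method that maintains an optimal spanning tree basis by pivoting needs $\Omega(n)$ expected pivots per update.*

The second shows that the random order cannot be dropped.

**Proposition 4.2.** *Assume the OMv conjecture and fix $\varepsilon>0$. No algorithm with polynomial preprocessing time maintains (1) over a sliding window in adversarial order in $O(n^{2-\varepsilon})$ expected amortized time, even with $N=2n$ and costs in $\{0,1\}$.*

## 5 Conclusion

Under the two random update models studied here, exact OT between equal-size, uniformly weighted samples can be maintained in polynomially less time than it takes to read the cost matrix, whatever the costs are. The result is theoretical, and we have not implemented the algorithm. The analysis does not cover nonuniform weights, growing samples or drifting distributions. It also remains open where the optimal exponent lies between $1$ and $5/3$.

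## References

D. Alberts and M. Henzinger. Average-case analysis of dynamic graph algorithms. *Algorithmica*, 20, 1998.

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

Anonymous. Beating the worst-case $O(n^2)$ per-iteration update time: A novel dynamic network simplex method for optimal transport. Submission to ICLR 2027, 2026.

F. Aurzada and N. Guillotin-Plantard. Persistence exponent for discrete-time, time-reversible processes. arXiv:1502.06799, 2015.

M. Balinski. Signature methods for the assignment problem. *Operations Research*, 33, 1985.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

S. Dahlgaard. On the hardness of partially dynamic graph problems and connections to diameter. In *ICALP*, 2016.

A. Dembo, J. Ding, and F. Gao. Persistence of iterated partial sums. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

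M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Faster matchings via learned duals. In *NeurIPS*, 2021.

D. Eppstein. Dynamic Euclidean minimum spanning trees and extrema of binary functions. *Discrete Comput. Geom.*, 13, 1995.

A. Goldberg and C. Harrelson. Computing the shortest path: A* search meets graph theory. In *SODA*, 2005.

G. Goranci, P. Kiss, N. Patel, M. Seybold, E. Szilagyi, and D. W. Zheng. Fully dynamic Euclidean bi-chromatic matching in sublinear update time. In *ICML*, 2025.

M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*, 2015.

M. Henzinger, A. Lincoln, and B. Saha. The complexity of average-case dynamic subgraph counting. In *SODA*, 2022.

L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25, 1979.

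U. Meir and A. Paz. Smoothed analysis of dynamic graph algorithms. arXiv:2502.13007, 2025.

G. A. Mills-Tettey, A. Stentz, and M. B. Dias. The dynamic Hungarian algorithm for the assignment problem with changing costs. Technical report, Carnegie Mellon University, 2007.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

E. Ndiaye. Beyond uncertainty sets: Leveraging optimal transport to extend conformal predictive distributions to multivariate settings. arXiv:2511.15146, 2025.

G. Peyré and M. Cuturi. Computational optimal transport. *Found. Trends Mach. Learn.*, 11, 2019.

E. Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.*, 2, 1954.

R. Tarjan. Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm. *Math. Programming*, 78, 1997.

D. Willard and G. Lueker. Adding range restriction capability to dynamic data structures. *J. ACM*, 32, 1985.

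X. Xu and H. Ding. A novel skip orthogonal list for dynamic optimal transport problem. In *AAAI*, 2024.

## A Related Work

**Dual solutions.** Trees in which every sink has degree two come from the signature methods of Balinski (1985). Ndiaye (2025) uses the leave-one-out costs of Definition 2.1 and the description in Proposition 2.2(3). Bounding distances by several stored potentials is the idea behind landmark search (Goldberg & Harrelson, 2005). Dinitz et al. (2021) use learned duals to warm-start matching algorithms.

**Euler tours.** Tarjan (1997) applied Euler tours to the NETWORK SIMPLEX method. We take from Xu & Ding (2024) and Anonymous (2026) the idea of organizing reduced costs along the tour. Our tour carries lower bounds on intervals, in place of the matrix itself.

**Random updates.** Alberts & Henzinger (1998), Henzinger et al. (2022) and Meir & Paz (2025) study dynamic graphs under random or smoothed edge updates. In our setting an update replaces a full row or column of an arbitrary weighted instance.

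**Probabilistic tools.** The moment calculation in Appendix E is in the style of Clarkson & Shor (1989). Splitting a path at its maximum to obtain a square-root bound is classical for random walks (Sparre Andersen, 1954; Dembo et al., 2013). Aurzada & Guillotin-Plantard (2015) use time reversal to study persistence of more general processes. Lemma F.2 additionally handles sparse comparisons and dependence between past and future.

**Hardness.** Proposition 4.2 adapts the matching reductions of Henzinger et al. (2015) and Dahlgaard (2016). Alman & Vassilevska Williams (2026) refute the APSP hypothesis and certain hinted variants of OMv. We assume only the original OMv conjecture, and only in that proposition.

## B Proof of Proposition 2.2

Since $M$ is optimal, its residual network has no negative cycle. Flipping a simple path from $u$ to $a$ gives a matching omitting $a$, whose cost is $\pi(u)$ plus the length of the path. Conversely, any matching omitting $a$ differs from $M$ by such a path and some cycles. This proves part 1 for sources. It follows for sinks by minimizing over their incoming arcs.

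Edges of $T$ are tight by part 1. The only arc entering a source $a\ne u$ comes from $M(a)$, and it is also the only arc leaving $M(a)$. Each sink therefore has one parent and one child. Flipping the tree path to $a$ gives a matching of cost $\pi(a)$, which proves part 2.

Part 3 follows by considering the possible partners of $y$. ∎

## C Details of Maintenance

### C.1 Proof of Lemma 3.1

Let $i$ be the earliest $j$-witness of $(x,y)$ at step $s$. We show that $i$ is in cell $\lambda_i$.

Suppose that the pair existed at step $i$. Since blocks are nested, every member of $\mathrm{Ref}_i$ of level at least $\lambda_i$ is still in $\mathrm{Ref}_s$. By the choice of $i$, each has a strictly smaller value on the pair. So the pair was a $\lambda_i$-record, and $i$ was written.

Suppose instead that the pair was created at a step $s'\in(i,s]$. All references of level $\lambda_i$ at step $s'$ are still in $\mathrm{Ref}_s$. So $i$ was their earliest maximizer, and again it was written.

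A step that overwrote $i$ before step $s$ would have level $\lambda_i$, lie in the same block, and have a strictly larger value. It would belong to $\mathrm{Ref}_s$, contradicting the maximality of $i$. ∎

### C.2 Proof of the Bound (4)

A balanced search tree on the tour supports insertion and comparison of tokens in $O(\log n)$ time. Insertions never change the order of existing tokens. Jump pointers support leaf insertion, level ancestors and lowest common ancestors in $O(\log n)$ time. Thus REFINE takes $\tilde O(1)$ time. Line 1 and the relaxation of reference tree edges take $\tilde O(n|\mathrm{Ref}_s|)$ time.

To maintain $m_2$, we use the following theorem of Eppstein (1995). Let a function be defined on pairs from two dynamic sets. Suppose that each set supports insertions, deletions, and finding the best partner of a given element of the other type, all in polylogarithmic time. Then the minimum over all pairs can be maintained in polylogarithmic amortized time per update.

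We use one such structure for each reference $i$. One set holds the settled sources, with values $\delta_i(x)$. The other holds the gaps with witness $i$, where a gap of $y$ has value $\pi_i(y)-\varphi(y)$. The function is the sum of the two values if the gap covers the source, and $+\infty$ otherwise.

The best source for a gap is a one-dimensional range minimum. The best gap for a source is a two-dimensional range minimum over the two ends of the gaps. Dynamic range trees support both in polylogarithmic time using only comparisons (Willard & Lueker, 1985). A heap over the references then gives $m_2$.

Each source is inserted $|\mathrm{Ref}_s|$ times, and each gap is inserted and deleted once. Line 4 needs only the one-dimensional range minima. This proves (4). ∎

## D Proof of Lemma 3.2

Say that a non-root source $v$ *crosses* the value $\theta$ for reference $i$ if

$$\delta_i(v)<\theta\le\delta_i(\operatorname{parent}(v)).$$

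**Lemma D.1.** *For every $\theta$ and every $i\in\mathrm{Ref}_s$, at most $s-i+1$ sources cross $\theta$ for $i$.*

*Proof.* Let $(A,B)$ be the current state and $V=\{v:\delta_i(v)\ge\theta\}$. Both $\pi_s$ and $\pi_i$ are feasible. Hence an edge $(a,b)$ tight for $\pi_s$ satisfies $\delta_i(a)\le\delta_i(b)$, and an edge tight for $\pi_i$ satisfies $\delta_i(a)\ge\delta_i(b)$.

Take a matching in $T_i$ that covers the sinks of state $i$. It maps $V\cap B$ injectively into $V\cap A$, apart from sinks inserted after step $i$ and sinks whose partners have been deleted. Each step creates at most one exception. Thus

$$|V\cap B|\le|V\cap A|+s-i.$$

No edge of the current matching $M$ has its source in $V$ and its sink outside. The number of edges of $M$ with sink in $V$ and source outside is therefore

$$|V\cap B|-|V\cap(A-u)|\le s-i+1.$$

If $v$ crosses $\theta$, the tight edge $(\operatorname{parent}(v),M(v))$ shows that $M(v)\in V$. Since $v\notin V$, the edge $(v,M(v))$ is among those counted. ∎

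**Lemma D.2.** *If all references are regular, every call REFINE$(x,y)$ on a gap with witness $i$ satisfies $\delta_i(x)<\delta_i(y)$.*

*Proof.* In line 4 this is the loop condition. In line 3, let $m$ be the true minimum key and take a pair attaining it.

If this pair is relaxed, then $m_2<m_1=m$. Otherwise it is covered and belongs to no reference tree. By regularity and the strict extension to new points, it is tight for no reference. Its bound (2) is then strict, and again $m_2<m$.

In both cases,

$$\delta_i(x)+\pi_i(y)-\varphi(y)=m_2<m\le\pi_s(y)-\varphi(y).\qquad∎$$

*Proof of Lemma 3.2.* Fix a sink $y$ and one of the two passes. Let $j=0$ for line 3 and $j=\lambda_s$ for line 4. Let $X_y$ be the set of sources $x$ for which $(x,y)$ is a $j$-record. In both passes, $\sum_y|X_y|\le K_s$.

Call a source *critical* if its parent belongs to $X_y$, or if it crosses $\delta_i(y)$ for some reference $i$. By Lemma D.1, the number of critical sources is at most

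$$D|X_y|+\sum_{i\in\mathrm{Ref}_s}(s-i+1).\tag{5}$$

Consider a call REFINE$(x,y)$ on a gap $G$ with anchor $r$ and witness $i$. We have $\delta_i(x)<\delta_i(y)$ by Lemma D.2. Because $i$ is a $j$-witness of $(r,y)$, we also have

$$r\in X_y\iff\delta_i(r)<\delta_i(y).$$

If $x=r$, then $x\in X_y$. There are at most $|X_y|$ such calls, since each cuts the point token of $x$.

Otherwise, the path $r=w_0,\dots,w_d=x$ contains a critical source $v=w_k$ with $k\ge1$. If $r\in X_y$, take $k=1$. If not, take the first source on the path where $\delta_i$ falls below $\delta_i(y)$. The bracket interval of $v$ contains the point token of $x$, but it does not contain both ends of $G$. Hence a bracket of $v$ lies strictly inside $G$. Charge the call to this bracket.

Define the *height* of an uncut bracket of $v$ as the depth of $v$ minus the depth of the anchor of its gap. Splitting a gap can only move anchors downward, so heights never increase. The charged bracket has height $k$.

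Let $2^e\le k<2^{e+1}$. If $k=2^e$, the call cuts the charged bracket. Otherwise, the call cuts those brackets of $w_{2^e}$ that lie in $G$. The new gap containing the charged bracket then lies within the bracket interval of $w_{2^e}$. Its height becomes at most $k-2^e<k/2$.

Each bracket is therefore charged at most $1+\log_2n$ times. Summing (5) over all sinks and applying (4) proves the lemma. ∎

## E Proof of Lemma 3.3

**Regularity.** The isolating lemma states that a nonempty family of subsets of an $e$-element set, under independent uniform weights from $\{1,\dots,w\}$, has a unique minimum with probability at least $1-e/w$ (Mulmuley et al., 1987). For each source $a$, apply it to the matchings omitting $a$ that are optimal for the original costs. With probability at least $1-n^{-3}$, all $n$ perturbed optima are unique.

In that case the state is regular. Suppose that a tight edge $(a,b)$ lies outside $T$. Let $a'$ be the tree neighbor of $b$ that is not on the tree path from $b$ to $a$. In the tree matching omitting $a'$, each sink is matched to its neighbor farther from $a'$. So $(a,b)$ closes a tight alternating cycle, and flipping this cycle gives a second optimum.

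**Degrees.** In both models, the state is distributed as a uniformly random choice of $n$ sources and $n-1$ sinks from a pool of $2n$ sources and $2n$ sinks. For the sliding window, take random supersets. In the position model, every state is an i.i.d. sample, and we add independent points. Condition on the pool and its perturbed costs.

Put $p=\lceil5\log_2n\rceil$ and $m=n-1-p$. For $m$-sets $A_0,B_0$, define a bipartite graph on the remaining pool points:

$$x\sim y\iff\text{every optimal perfect matching of }(A_0+x,B_0+y)\text{ contains }(x,y).$$

Let $d(v)$ be the degree of $v$ in this graph, and let $d^*$ be the maximum degree. We first show that, for uniformly random $A_0,B_0$ and $q=2p$,

$$\mathbb E\,(d^*)^q\le4n(3q)^q.\tag{6}$$

Fix $A_0$ and $x$. For a given $B_0$, let $\pi$ be the canonical potential of $(A_0+x,B_0)$. By Proposition 2.2(3), $x\sim y$ means that $x$ is the unique minimizer of $\pi(a)+c(a,y)$. Let $Y$ be a $q$-set of such sinks, and extend $\pi$ to $Y$ by these minima.

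Consider transport from $A_0+x$ to $B_0\cup Y$, where $x$ has supply $q$ and all other supplies and demands are one. Matching $A_0$ optimally to $B_0$ and sending $x$ to $Y$ uses only tight edges. So every optimal plan uses only tight edges, and therefore sends $x$ exactly to $Y$.

It follows that the union $B_0\cup Y$ determines the pair $(B_0,Y)$. Averaging over $B_0$ gives

$$\mathbb E\binom{d(x)}q\le\frac{\binom{2n}{m+q}}{\binom{2n}m}\le\Big(\frac{2n-m}{m+1}\Big)^q\le2^q.$$

Since $d^q\le q^q\big(1+\binom dq\big)$, we get $\mathbb E\,d(x)^q\le(3q)^q$. The same argument applies to sinks with the two sides exchanged. Summing over the at most $4n$ points proves (6).

Now take a regular state $(A,B)$, a source $x$, and a $p$-set $Y$ of its tree neighbors. Let $x_y$ be the partner of $y\in Y$ in the tree matching omitting $x$. Put

$$A_0=A\setminus(\{x\}\cup\{x_y:y\in Y\}),\qquad B_0=B\setminus Y.$$

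The rest of that matching joins $A_0$ to $B_0$ by tight edges. Adding $(x,y)$ or $(x_y,y)$ gives a tight perfect matching of the corresponding subinstance. It is the unique optimum, because a forest has at most one perfect matching. Hence $x\sim y$ and $x_y\sim y$ for every $y\in Y$.

For given $A_0,B_0$, there are at most $2n(d^*)^{2p}/p!$ choices of $x$, $Y$ and $(x_y)_{y\in Y}$. Each choice determines $(A,B)$. There are also no more pairs $(A_0,B_0)$ than states. By (6),

$$\mathbb E\Big[\mathbf 1_{\rm regular}\sum_x\binom{\deg_Tx}p\Big]\le\frac{8n^2(6p)^{2p}}{p!}.$$

For $D=144p^2$ we have $\binom Dp\ge(D/2)^p/p!$. The probability that the state is regular and has a source of degree at least $D$ is thus at most $8n^22^{-p}\le8n^{-3}$. All sinks have degree two. ∎

## F Proof of Lemma 3.4

### F.1 Records against Sparse References

Write $\|\cdot\|$ for the $L^2$ norm, $\overline F=\mathbb E[F\mid Z_0]$, and $\eta=H^{-1/2}$.

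**Definition F.1.** A stationary sequence $(Z_k)_{k\in\mathbb Z}$ is *$H$-reversible* if the following two conditions hold. Given $Z_0$, the paths $P^+=(Z_1,\dots,Z_H)$ and $P^-=(Z_{-1},\dots,Z_{-H})$ have the same law. Moreover, all bounded $F=F(Z_0,P^-)$ and $G=G(Z_0,P^+)$ satisfy

$$\big|\mathbb E[FG]-\mathbb E[\overline F\,\overline G]\big|\le\eta\,\|F\|\,\|G\|.\tag{7}$$

Every stationary reversible Markov chain is $H$-reversible, with the left side of (7) equal to zero.

**Lemma F.2.** *Let $(Z_k)$ be $H$-reversible, and let $f_k=f(Z_k)$ take values in a totally ordered set. Independently, let $\lambda_k\in\{0,\dots,J\}$ be i.i.d. with $\Pr[\lambda_k\ge i]=4^{-i}$. For integers $0\le g_0\le\dots\le g_J<H$, put*

$$\epsilon=(g_J+1)^{-1/2}+\sum_{i<J}\frac{2^i}{g_i+1}.$$

*For each $j$, the following event $\mathcal E$ has probability $O(\epsilon\log^3H)$: $\lambda_0\ge j$, and $f_k<f_0$ for every $k\ge1$ with $\lambda_k\ge j$ and $k\le g_{\lambda_k}$.*

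*Proof.* Include $\lambda_k$ in $Z_k$. Definition F.1 still holds, as one sees by first averaging over the independent levels at nonzero times.

For an event $S$ determined by $(Z_0,P^+)$, let $S^-$ be its mirror image in time, and put $z=\|\Pr[S\mid Z_0]\|$. Since $\Pr[S]\le z$, inequality (7) gives $z^2\le\Pr[S\cap S^-]+\eta z$. Hence

$$\|\Pr[S\mid Z_0]\|\le\Pr[S\cap S^-]^{1/2}+\eta.\tag{8}$$

**Step 1: first passage within a set.** Fix a set $U$ of values of $Z_0$, with probability $\omega$. Define

$$\tau=\inf\{k\ge1:Z_k\in U,\ f_k\ge f_0\},\qquad S_\ell=\{Z_0\in U,\ \tau\ge\ell\}\quad(1\le\ell\le H).$$

Among $\ell$ consecutive times, $S_\ell\cap S_\ell^-$ can hold at only one, since each of two such times would have a larger value than the other. By stationarity its probability is at most $1/\ell$. Now (8) gives $\|\Pr[S_\ell\mid Z_0]\|\le2/\sqrt\ell$. By Cauchy–Schwarz and (7),

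$$\Pr[S_\ell]\le2\sqrt{\omega/\ell},\qquad\mathbb E[\mathbf 1_{S_\ell}F]\le\frac{3\|F\|}{\sqrt\ell}\quad\text{for }F=F(Z_0,P^-).\tag{9}$$

The mirror statements also hold.

For $2\ell\le H$, let $Q_\ell$ count the $k\in[\ell,2\ell)$ for which $Z_{-k}\in U$ and the first passage started at time $-k$ occurs at time $0$. This is a function of $(Z_0,P^-)$, and it vanishes unless $Z_0\in U$. We claim that

$$\mathbb EQ_\ell\le2\sqrt{\omega/\ell},\qquad\|Q_\ell\|\le9.\tag{10}$$

By stationarity, $\mathbb EQ_\ell=\Pr[Z_0\in U,\ \ell\le\tau<2\ell]$. So the first bound follows from (9).

For the second, call $k\ge0$ a *ladder time* if $Z_k\in U$ and $f_k>f_h$ for all $h\in[0,k)$ with $Z_h\in U$. This says that $S^-_{k+1}$ holds at time $k$. Let $W$ count the ladder times in $[0,\ell)$. Every ladder time at or after $k$ is also a ladder time of the sequence started at $k$. Expanding $W^2$ and applying the mirror of (9) at each time $k$ gives

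$$\|W\|^2\le2\sum_{k<\ell}\frac{3\|W\|}{\sqrt{k+1}},\qquad\text{so}\qquad\|W\|\le12\sqrt\ell.$$

If $Q_\ell$ counts both $k$ and $k'\ge k$, then $k'-k$ is a ladder time of the backward sequence started at $-k$. Let $W^-$ be the mirror of $W$. Shifting $-k$ to time $0$ and using (9), we obtain

$$\mathbb EQ_\ell^2\le2\,\mathbb E[\mathbf 1_{S_\ell}W^-]\le72.$$

This proves (10).

**Step 2: choosing the sets.** Let $\mathcal L$ consist of the powers of two $\ell\ge1$ with $g_j<2\ell$ and $3\ell\le g_J$. For $\ell\in\mathcal L$, let $i=i(\ell)$ be the least index with $g_i\ge3\ell$. Then $i>j$ and $g_{i-1}+1\le3\ell$. Define

$$C_\ell=\{f_k<f_0\text{ for all }1\le k\le\ell\text{ with }\lambda_k\ge i\},\qquad\alpha_\ell=\Pr[C_\ell\mid Z_0].$$

Condition on the values of $f$ at $\ell$ consecutive times, and sort these times by decreasing value. The event $C_\ell\cap C_\ell^-$ can hold at the $q$-th time only if the preceding $q-1$ all have level below $i$. This has probability $(1-4^{-i})^{q-1}$. Summing over $q$ and using stationarity gives $\Pr[C_\ell\cap C_\ell^-]\le4^i/\ell$. By (8),

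$$\frac{\|\alpha_\ell\|}{\sqrt\ell}\le\frac{2^i}\ell+\eta\le6\epsilon.$$

Put $\beta=\sum_{\ell\in\mathcal L}\alpha_\ell/\sqrt\ell$, a function of $Z_0$. Then $\beta<4$ and $\|\beta\|=O(\epsilon\log H)$.

Partition the values of $Z_0$ with $\lambda_0\ge j$ into classes. The first class has $\beta\le\gamma$ with $\gamma=\epsilon$. The others have $\gamma/2<\beta\le\gamma$, for $\gamma=2\epsilon,4\epsilon,\dots$. There are $O(\log H)$ classes, because $\epsilon\ge\eta$. By Chebyshev's inequality, a class $U$ with probability $\omega$ and parameter $\gamma$ satisfies

$$\gamma\sqrt\omega=O(\epsilon\log H),\qquad\alpha_\ell\le\gamma\sqrt\ell\ \text{ on }U.\tag{11}$$

**Step 3: combining the estimates.** Fix a class $U$ and apply Step 1 to it. Suppose that $\mathcal E$ holds and $Z_0\in U$. Then $\tau>g_j$, since every value in $U$ has level at least $j$.

Let $\ell^*\ge1$ be the least power of two with $3\ell^*>g_J$. By (9), the case $\tau\ge\ell^*$ has probability at most $2/\sqrt{\ell^*}\le4\epsilon$.

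Otherwise, $\ell\le\tau<2\ell$ for some $\ell\in\mathcal L$. Every $k\in(\tau,\tau+\ell]$ with $\lambda_k\ge i(\ell)$ satisfies $k<3\ell\le g_{\lambda_k}$. The event $\mathcal E$ then gives $f_k<f_0\le f_\tau$. Thus $C_\ell$ holds at time $\tau$.

Sum over the possible values of $\tau$, shifting each to time $0$. By (7), (10) and (11), this case has probability at most

$$\mathbb E[Q_\ell\mathbf 1_{C_\ell}]\le\mathbb E[\overline{Q_\ell}\,\alpha_\ell]+9\eta\le2\gamma\sqrt\omega+9\eta=O(\epsilon\log H).$$

There are $O(\log H)$ values of $\ell$ and $O(\log H)$ classes. ∎

### F.2 Application to the Two Models

The first step of an epoch contributes at most $n^2$ records. Fix any other step $s$. At most $nH$ pairs contain a point inserted after the first step of the epoch, and we count all of them as records.

Consider any other pair $(x,y)$, and put $g_i=\lfloor(s\bmod L_i)/2\rfloor$. We show that the states $s-2k$, for $0\le k\le g_J$, are distributed as the terms $Z_k$ of an $H$-reversible sequence.

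**Position modification.** Fix the indices of $x$ and $y$, and condition on their not having moved since the first step of the epoch. Include the numbers $\xi$ in the state. A step now chooses uniformly among the other points, moves that point, and redraws its numbers $\xi$. This is a mixture of kernels that are reversible for the same product measure. The chain is therefore stationary and reversible, and so is its two-step chain.

**Sliding window.** We may draw $\xi$ for the whole matrix in advance. Condition on it, and on the identities of $x,y$ at their two stream positions. The other rows and columns remain in uniformly random orders. Close each of these orders into a cycle. Let $Z_k$ consist of $x$, $y$, and the unordered windows of $n-1$ other sources and $n-2$ other sinks, shifted back by $k$. This sequence is stationary and has the required law.

Given $Z_0$, the path $P^+$ is specified by four independent uniform $H$-tuples of distinct points. They list the sources leaving, the sources entering, the sinks leaving and the sinks entering. The same holds for $P^-$. Corresponding tuples of the two paths are disjoint and otherwise uniform, in a ground set of size $m\ge n-2$. The four pairs of tuples are independent.

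The internal orders of the tuples are independent, so we can average them out. The conditional expectation between two disjoint random $H$-sets is the normalized adjacency operator of a Kneser graph. Its eigenvalues are

$$(-1)^q\binom{m-H-q}{H-q}\Big/\binom{m-H}H,\qquad0\le q\le H,$$

where $q=0$ corresponds to the constant functions (Lovász, 1979). All other eigenvalues have absolute value at most

$$\frac H{m-H}\le\frac{2H}n\le\eta,$$

using $R^3\le n/2$. The tensor product of the four operators obeys the same bound on functions of mean zero. This proves (7) conditionally on $Z_0$, and Cauchy–Schwarz removes the conditioning.

**Counting records.** Let $f(Z)=\pi_Z(y)-\pi_Z(x)$, where $\pi_Z$ is the canonical potential of $Z$. Step $s-2k$, if it has level $\lambda$, is a reference exactly when $1\le k\le g_\lambda$. Forcing the first step of the epoch to have level $J$ only adds comparisons.

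Apply Lemma F.2 for each $j$ and sum. The pair is a $\lambda_s$-record with probability $\tilde O(\epsilon_s)$, where $\epsilon_s$ is the value of $\epsilon$ for our $g_i$. Over a full epoch, $s\bmod L_i$ takes each value equally often. The average of $\epsilon_s$ is therefore

$$O\Big(H^{-1/2}+\sum_{i<J}\frac{2^i\log H}{L_i}\Big)=\tilde O(1/R).$$

Summing over pairs and steps proves Lemma 3.4. An incomplete epoch contributes only some of these terms. ∎

## G Proof of Theorem 3.5

The Hungarian method solves the initial state in $O(n^3)$ time. Correctness was shown in Section 3.2.

There are at most $H$ references and $2n^2$ refinements in a step. The worst-case time bound follows from (4). The current costs, cells, references and gaps occupy $\tilde O(n^2)$ space.

For every step $s$, counting the first step of its epoch separately gives

$$\mathbb E\sum_{i\in\mathrm{Ref}_s}(s-i)\le H+\sum_{j=0}^J4^{-j}L_j^2=(J+2)H.$$

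By Lemma 3.3, all states of an epoch are regular and have maximum degree $O(\log^2n)$, except with probability $O(Hn^{-3})$. On the exceptional event we use the worst-case bound, whose expected contribution is negligible.

Otherwise, Lemma 3.2 applies to every step except the first, which takes $\tilde O(n^2)$ time. By Lemma 3.4, the expected cost of an epoch is

$$\tilde O\big(n^2+H(n^2/R+nH)\big)=H\cdot\tilde O(n^{5/3}).$$

Since $t\ge n^{2/3}\ge H$, the first $t$ updates lie within the first $O(t/H)$ epochs. Producing the output adds $O(n)$ time per update. ∎

## H Proofs of the Lower Bounds

*Proof of Proposition 4.1.* Almost surely, the unique optimum matches the points in sorted order. Condition on everything before the two new points arrive, including the current basis. Sort the surviving points as $a_1<\dots<a_{n-1}$ and $b_1<\dots<b_{n-1}$.

With probability $1-o(1)$, at least $3n/4$ indices $i$ have $a_i,a_{i+1},b_i,b_{i+1}\in[0.1,0.9]$. For each such index, the new matching contains:

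- $(a_i,b_i)$ if both new points are below $0.1$;
- $(a_i,b_{i+1})$ if the new source is below $0.1$ and the new sink is above $0.9$;
- $(a_{i+1},b_i)$ if the new source is above $0.9$ and the new sink is below $0.1$.

This gives at least $9n/4$ distinct edges, each used with probability at least $1/100$. The basis has $2n-1$ edges, so at least $n/4$ of them lie outside it. A pivot adds only one edge. The expected number of pivots is thus at least $(1-o(1))n/400$. ∎

*Proof of Proposition 4.2.* Henzinger et al. (2015) show that the OMv conjecture has the following consequence. After polynomial preprocessing of a Boolean $k\times k$ matrix $X$, no algorithm with error probability at most $1/3$ answers $k$ online Boolean queries $u^{\mathsf T}Xv$ in total time $O(k^{3-\varepsilon})$.

Let $n=4k$. All costs are one except those specified as zero. The oldest points of the initial window form $2k$ filler pairs, each joined by a zero edge. The remaining points are sources $p_i,q_j$ and sinks $p_i',q_j'$, for $1\le i,j\le k$. The edges $(p_i,p_i')$ and $(q_j,q_j')$ have cost zero, and so does $(p_i,q_j')$ whenever $X_{ij}=1$.

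A query $(u,v)$ uses two updates, each of which evicts a filler pair.

1. Insert a source $x$ with zero edges to the $p_i'$ with $u_i=1$, and a sink $y$ with zero edges to the $q_j$ with $v_j=1$. Read the optimal cost.
2. Insert a sink whose only zero edge goes to $x$, and a source whose only zero edge goes to $y$.

The edges from the second update are forced in every later matching of cost zero. Earlier queries therefore do not interfere. After the first update, a perfect matching of cost zero exists exactly when there is an augmenting path $x,p_i',p_i,q_j',q_j,y$ of zero edges. This holds exactly when $u^{\mathsf T}Xv=1$.

Pad the stream to length $2n$. Amortized time $O(n^{2-\varepsilon})$ would answer all queries in expected time $O(k^{3-\varepsilon})$. Stopping the algorithm after a sufficiently large constant multiple of this time contradicts the conjecture. ∎
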